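# Folding is worth one logarithm: one-dimensional RAD models with shallow gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A RAD model with $L$ layers mixes up to $3^L$ components, and $O(\log(1/\epsilon))$ folds flatten a positive $C^1$ density on an interval to within $\epsilon$. This count leaves out the gates that must undo the folds. We find the approximation rate when they are included. Consider one-dimensional models with a uniform base, piecewise affine layers, and shallow gates of total size $W$. Parameters have unlimited precision, but slopes, inverse slopes and offsets are at most $\exp(\mathrm{poly}(W))$. For densities with $s$-Hölder logarithm, the worst-case total variation error has exact order $(W\log W)^{-s}$. The upper bound uses step gates for $s\le1$ and polynomial logits for $s>1$, and does not enforce a continuous likelihood. For $s=1$ and step gates, no bound on the parameters is needed. The lower bound follows from a compression theorem: $O(W\log W)$ bits describe any such model to inverse-polynomial accuracy in a Wasserstein-type distance, although order $W^2$ bits can be necessary in total variation.

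## 1 Introduction

Flow models compute likelihoods by mapping data onto a simple base distribution. The RAD models of Dinh, Sohl-Dickstein, Larochelle and Pascanu (2019) allow this map to be many-to-one, as do the later SurVAE flows (Nielsen et al., 2020). To sample, each layer $f$ is inverted at random, with a *gate* $g$ choosing among its invertible pieces $\mathbb A_k$:

$$k\sim g(\cdot\mid z),\qquad x=(f|_{\mathbb A_k})^{-1}(z).$$

Dinh et al. prove that $O(\log(1/\epsilon))$ three-piece folds bring a positive $C^1$ density on an interval within $\epsilon$ of uniform. They then appeal to universal approximation for the gates, without bounding their size. In their experiments each gate has one hidden layer of eight units. How well can models approximate when their gates are shallow and are counted in their size $W$?

The theory of rectified networks suggests a large gain from depth. Splines with $W$ pieces approximate Lipschitz functions with error $W^{-1}$. Reusing a dictionary of local shapes improves this to $(W\log W)^{-1}$ (Yarotsky, 2017; Daubechies et al., 2019). Very deep networks reach $W^{-2}$ (Yarotsky, 2018) by extracting many bits from each weight (Bartlett et al., 1998). RAD seems equipped to do the same, since iterated folds read off the digits of a real number.

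The standard lower bounds do not exclude this. Both VC-dimension bounds (Goldberg and Jerrum, 1995) and bounds on the sensitivity to parameters (Petrova and Wojtaszczyk, 2022) allow order $W^2$ bits at depth $W$. The depth lower bounds for flows of Kong and Chaudhuri (2020) and Koehler et al. (2020) concern invertible layers. We know of no earlier rate for RAD that counts the gates.

In this paper we show that, in dimension one, folding can build a dictionary but cannot profit from bit extraction. Suppose slopes, inverse slopes and offsets are at most $e^B$. For densities with $s$-Hölder logarithm, the worst-case $L^1$ error of models with shallow gates is at least

$$c\,\big(W\log(WB)\big)^{-s}$$

(Theorem 5). With a uniform base and $B=O(\log W)$, error $C(W\log W)^{-s}$ is attained, using step gates if $s\le1$ and polynomial logits otherwise (Theorem 2). The bounds match whenever $C\log W\le B\le\mathrm{poly}(W)$. In particular, for $s=1$ and gates of bounded size, accuracy $\epsilon$ requires depth

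$$\Theta\!\left(\frac1{\epsilon\log(1/\epsilon)}\right),$$

compared with $\Theta(1/\epsilon)$ for bijective layers. For $s=1$ and step gates, the bound $B$ can be dropped (Theorem 6).

The lower bound covers the five-piece layers and trigonometric gates of Dinh et al., with or without their continuity conditions. Our construction does not impose those conditions.

## 2 Model definition

### 2.1 Layers

A *layer* has three ingredients:

- a partition of $\mathbb R$ into intervals $\mathbb A_1<\dots<\mathbb A_K$, with $K\le5$;
- a surjection $f:\mathbb R\to\mathbb R$ equal to $a_kx+b_k$ on $\mathbb A_k$, with $a_k\ne0$;
- a gate $g(\cdot\mid z)$, which is a probability vector supported on $\{k:z\in f(\mathbb A_k)\}$.

Sampling through the layer transforms densities by

$$q_{\rm new}(x)=q_{\rm old}(f(x))\;g(k\mid f(x))\;|a_k|,\qquad x\in\mathbb A_k. \tag{1}$$

A model is a chain of layers $f_1,\dots,f_L$, with $f_1$ acting on the data. Sampling starts from a base density $r$ and passes through layers $L,\dots,1$. Unless stated otherwise, $r$ is uniform on $[0,1]$. All laws involved have densities, so we ignore endpoints of intervals.

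### 2.2 Shallow gates

Fix an integer $D\ge1$. A gate has *order $D$ and size $w$* if the $z$-axis splits into $w$ intervals $I$ with the following property. On $I$, the gate is a softmax over a fixed subset of the indices and vanishes on the others. Its logits are real solutions of one equation

$$\chi(\mathrm d/\mathrm dz)\,y=0,$$

where $\chi$ is a real monic polynomial of degree $D$ whose roots have modulus at most $D/|I|$. The roots are zero if $I$ is unbounded. The logits may be arbitrarily large.

Polynomial logits of degree less than $D$ are allowed, by taking $\chi(\lambda)=\lambda^D$. A *step gate* has constant logits on each $I$.

The gate of Dinh et al., with their boundary weighting applied to the logits, also qualifies. On the folded range $[-1,1]$ its logits are

$$\tfrac12(1+\cos\pi z)\,u(z)+\tfrac12\big(1+\sin\tfrac{\pi z}2\big)c_++\tfrac12\big(1-\sin\tfrac{\pi z}2\big)c_-,$$

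where $u$ is a rectified network with one hidden layer of $H$ units. Between kinks of $u$ we can take $\chi=\lambda^2(\lambda^2+\pi^2/4)(\lambda^2+\pi^2)^2$. This gate therefore has order $8$ and size at most $H+3$. Affine maps before and after a layer change neither number.

The *size* of a model is the sum of the sizes of its gates, so it is at least $L$. We write $\mathcal R_D(W,B)$ for the densities of models of order $D$ and size at most $W$ in which

$$e^{-B}\le|a_k|\le e^B,\qquad |b_k|\le e^B.$$

Throughout, $W\ge2$ and $B\ge1$.

### 2.3 Targets

For $s>0$ put $\kappa=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the maximum of $\|u^{(j)}\|_\infty$ for $j\le\kappa$ and the $(s-\kappa)$-Hölder constant of $u^{(\kappa)}$. Let $\mathcal H^s$ be the set of densities $p$ on $[0,1]$ with $\|\log p\|_{C^s}\le1$.

Errors are measured in $L^1(\mathbb R)$, which is twice the total variation distance. Constants $c,C>0$ depend only on $s$ and $D$.

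## 3 Building the dictionary

### 3.1 Ideal gates

Given a density $\mu_0$ and maps $f_1,\dots,f_L$, let $\mu_l$ be the image of $\mu_{l-1}$ under $f_l$. The *ideal gate* of layer $l$ is the conditional law of the piece containing $X\sim\mu_{l-1}$, given $f_l(X)$.

**Lemma 1.** *Suppose each gate is within $\eta$ of the ideal gate in $\ell^1$, wherever $\mu_l>0$. Then the model density satisfies $\|q-\mu_0\|_1\le L\eta+\|\mu_L-r\|_1$.*

*Proof.* With the ideal gate, sampling through layer $l$ sends $\mu_l$ to $\mu_{l-1}$. With the actual gate, the result differs by at most $\eta$. Sampling is a Markov kernel, so it does not increase $L^1$ distances. Sum over the layers. ∎

We will often use that changing each logit by at most $\eta$ changes a softmax by at most $2\eta$ in $\ell^1$.

### 3.2 Approximation

We cut the target into blocks so short that few shapes can occur. This two-scale idea is from Yarotsky (2017) and Daubechies et al. (2019). We then fold blocks of the same shape on top of each other. Their common shape cancels from the ideal gate, so it is paid for only once.

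**Theorem 2.** *Let $D=\max\{1,\lceil\kappa(s+2)\rceil\}$. For all large $W$ and every $p\in\mathcal H^s$, some $q\in\mathcal R_D(W,C\log W)$ satisfies*

$$\|q-p\|_1\le C(W\log W)^{-s}.$$

*Every layer is continuous, has at most three pieces, and has a gate of size at most four with polynomial logits. For $s\le1$ these are step gates.*

*Proof.* For large $n$, we construct a model of size $O(n)$ and error $O((n\log n)^{-s})$.

**Words.** Put $\gamma=n^{-s-2}$ and $\ell=1/n-\gamma$. The blocks

$$J_i=\big[\tfrac{i-1}n,\tfrac{i-1}n+\ell\big],\qquad 1\le i\le n,$$

are separated by gaps of length $\gamma$. In the normalized coordinate $t\in[0,1]$ of $J_i$, Taylor expansion at $t=0$ gives

$$\log p=P_i(t)+n^{-s}R_i(t),\qquad \deg P_i\le\kappa,\quad\|R_i\|_{C^s}\le1.$$

For each $m\ge1$, the unit ball of $C^s[0,1]$ contains a uniform $m^{-s}$-net with at most $e^{C_sm}$ elements (Kolmogorov and Tikhomirov, 1959). Take $m=\lfloor(\log n)/(2C_s)\rfloor$. Replace each net element by its Taylor polynomials of degree $\kappa$ on $m$ equal *cells*. This gives $V\le\sqrt n$ *words*, and each $R_i$ is within $2m^{-s}$ of some word $w_i$.

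Let $\mu_0$ be proportional to $\exp(P_i+n^{-s}w_i)$ on $J_i$, and zero elsewhere. Then

$$\|\mu_0-p\|_1=O\big((nm)^{-s}+n\gamma\big)=O\big((n\log n)^{-s}\big).$$

**Slow functions.** Call a function on an interval $I$ *slow* if it is a positive combination of functions $e^Q$, with $Q$ real and

$$\deg Q\le\kappa,\qquad |I|^j\sup_I|Q^{(j)}|\le6/n\quad(1\le j\le\kappa).$$

Sums, restrictions, translations and reflections preserve slowness. The function $e^{P_i}$ is slow on its block, and $\mu_0$ is slow on every cell. For $\kappa\ge1$ this uses $n^{-s}\le1/n$.

We claim that the logarithm of a slow function $\varphi$ is within $O(n^{-s-2})$ of a polynomial of degree less than $D$. If $\kappa=0$, then $\varphi$ is constant. Otherwise rescale $I$ to $[0,1]$ and put $\rho=(n/(60\kappa))^{1/\kappa}$. On the complex disc $|t|\le\rho$, each exponent satisfies $|Q(t)-Q(0)|\le1/10$. Hence $\log(\varphi(t)/\varphi(0))$ is holomorphic and bounded by $1$ there. By Cauchy's estimates, its Taylor polynomial of degree $D-1$ has error at most $2\rho^{-D}=O(n^{-s-2})$ on $[0,1]$.

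**Merging.** Reserve the slot $S_j=[-j/n,-j/n+\ell]$ for the $j$th word. A *jump by $h$* across an interval $[u,u+\gamma]$ is the continuous map that equals $x$ to its left, equals $x+h$ to its right, and is affine in between.

Treat the blocks from left to right. If $w_i$ is the $j$th word, put $h=(i-1+j)/n$ and apply two layers:

1. a jump by $h$ across the gap to the right of $J_i$;
2. a jump by $-h$ across the gap to the left of $J_i$.

Both gaps carry no mass. Together these layers translate $J_i$ onto $S_j$ and leave the slots and the later blocks in place.

The first layer is a bijection. For the second, the ideal gate chooses piece 3 on the later blocks and piece 1 on all slots other than $S_j$. On $S_j$ it chooses piece 3 if the slot was empty. Otherwise it chooses between pieces 3 and 1 with log-odds

$$P_i(t)-\log\sum_{i'<i:\ w_{i'}=w_i}e^{P_{i'}(t)}.$$

The word has cancelled. By the claim, a gate of size four approximates this ideal gate to within $O(n^{-s-2})$. Its four intervals are $S_j$, the half-line to the left of $S_j$, the stretch from $S_j$ to $-\gamma$, and $(-\gamma,\infty)$.

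After $2n$ layers, all mass lies in at most $Vm$ cells, and the density is slow on each.

**Flattening.** Skip this step if $\kappa=0$. Otherwise we apply the folding argument of Dinh et al. to one cell at a time.

For a cell $[u,u+\lambda]$, use the continuous map that is the identity left of $u+\lambda/3$, has slope $-1$ on the middle third, and has slope $1$ afterwards. It folds the cell onto its first third and translates everything to the right of the cell. The folded density is slow, and the three ideal logits are logarithms of slow functions. So a gate of size three again has error $O(n^{-s-2})$.

Fold each cell $N=\lceil s\log_3n\rceil$ times. The derivatives of the exponents $Q$ keep their magnitude while the cell shrinks by $3^N$. The density on each cell is then constant up to a factor $1+O(n^{-s-1})$. This step uses $VmN=o(n)$ layers.

**Reaching the base.** Apply an increasing piecewise affine bijection that sends the left end of the support to $0$. Let it send each cell to an interval of length $1-\gamma$ times the cell's mass, and each empty interval between cells to an interval of length $\gamma/V$. The image density is within $O(n^{-s-1})$ of $r$.

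This bijection has $O(Vm)$ breakpoints. It is a composition of a translation and one two-piece layer per breakpoint, each multiplying the slope to the right of that breakpoint by the required ratio.

All lengths and masses that determine slopes lie between $n^{-C}$ and $C$, so $B=O(\log n)$. The total size is $O(n)$, and Lemma 1 gives $\|q-\mu_0\|_1=O(n^{-s-1})$. Take $n=\lfloor W/C\rfloor$. ∎

## 4 Compressing the sampler

Naively rounding the parameters of a deep model can destroy its density, because the folds amplify errors exponentially. We instead describe one run of the sampler on many particles.

The key is that different pieces of a layer send particles into disjoint intervals. Each new gap between neighbouring particles, with at most four exceptions, is therefore a sum of old gaps divided by one slope. Relative errors in the gaps only add up with depth.

Describing a distribution through a sample is related to the compression schemes of Ashtiani et al. (2018). Here the decoder sees only the random seed, and must reconstruct the sample.

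### 4.1 Gates on a finite sample

**Lemma 3.** *For $0<\eta<1/2$ there is a set $\mathcal G$ of at most $\eta^{-C}$ maps from $[0,1]$ to probability vectors, each $C/\eta$-Lipschitz in $\ell^1$, with the following property. For every gate of order $D$ and size $w$, any list $z_1<\dots<z_M$ splits into at most $Cw$ runs of consecutive points. On each run $z_a,\dots,z_b$, some $G\in\mathcal G$ satisfies*

$$\|g(\cdot\mid z_i)-G(t_i)\|_1\le\eta,\qquad t_i=\frac{z_i-z_a}{z_b-z_a},$$

*where $t_i=0$ if $a=b$.*

*Proof.* Let $\mathcal E$ be the set of real functions on $[0,1]$ solving $\chi(\mathrm d/\mathrm dt)y=0$ for some real monic $\chi$ of degree $D$ with roots of modulus at most $D$. On any bounded subinterval of a gate interval, differences of logits rescale to elements of $\mathcal E$.

A solution is entire, linear in its initial data $v\in\mathbb R^D$, and smooth in $\chi$. It vanishes on $[0,1]$ only if $v=0$. Compactness of the set of pairs $(\chi,v)$ with $|v|=1$ therefore gives

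$$|v|+\sup_{|\zeta|\le4}|y(\zeta)|\le C\|y\|_{L^\infty[0,1]}.$$

This has three consequences.

1. By Jensen's formula, centred at a maximum of $|y|$ on $[0,1]$, a nonzero $y$ has at most $C$ zeros there. Since $y'\in\mathcal E$, a nonconstant $y$ takes each value at most $C+1$ times.
2. By Cauchy's estimate, $\|y'\|_\infty\le C\|y\|_\infty$.
3. By discretizing $(\chi,v)$, the set $\{y\in\mathcal E:\|y\|_\infty\le T\}$ contains an $\eta/4$-net with at most $(CT/\eta)^{2D}$ elements, for $T\ge1$.

Take $T=\log(20/\eta)$. Let $\mathcal G$ consist of all softmaxes, over subsets of the five indices, with logits from this net. It has the stated size and Lipschitz constant.

Intersect each gate interval with $[z_1,z_M]$, and cut it wherever a nonconstant difference of two logits equals $0$ or $\pm T$. This gives at most $Cw$ parts, and the points in one part form a run.

On each part, one logit is largest throughout; subtract it from all of them. Every logit then stays in $[-T,0]$ or stays at most $-T$. Dropping those of the second kind changes the gate by at most $8e^{-T}<\eta/2$. Rescale the others from $[z_a,z_b]$ to $[0,1]$, treating them as constants if $a=b$. Replacing them by net elements changes the gate by at most another $\eta/2$. ∎

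### 4.2 Counting models

For finite measures on $\mathbb R$, define

$$\operatorname{dist}(\mu,\nu)=\int_0^1\big|\mu([0,x])-\nu([0,x])\big|\,dx.$$

For probability measures on $[0,1]$, this is the Wasserstein distance $W_1$.

**Theorem 4.** *Fix any base density with $\|r\|_\infty\le1$ and $\int|z|\,r(z)\,dz\le1$, for example the uniform or the standard Gaussian. Let $0<\epsilon<1/2$. Any family in $\mathcal R_D(W,B)$ with pairwise $\operatorname{dist}$ greater than $\epsilon$ has at most $(WB/\epsilon)^{CW}$ members.*

*Proof.* With $C_1$ a large constant, set

$$M=\lceil400/\epsilon^2\rceil,\qquad\eta=\frac1{400MW},\qquad\delta=\frac{\eta^2}{C_1W},\qquad R=C_1(BW+\log M).$$

**The seed.** A *seed* consists of independent variables $Z_i^0\sim r$ and $U_i^j\sim\mathcal U[0,1]$, for $i\le M$ and $j\le W$. Its law does not depend on the model.

Given a model $q$, let $Z_i^j$ be the position of particle $i$ after $j$ sampling steps. At step $j$, the particle takes the first piece at which the partial sum of the gate probabilities reaches $U_i^j$. Call the seed *good for $q$* if:

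- **(a)** each $U_i^j$ is more than $2\eta$ from all partial sums with which it is compared;
- **(b)** $e^{-R}\le|Z_i^j-Z_{i'}^j|\le e^R$ for all $i\ne i'$ and $j\le L$;
- **(c)** the empirical measure of the $Z_i^L$ is within $\epsilon/4$ of $q$ in $\operatorname{dist}$.

Condition (a) fails with probability at most $20MW\eta=1/20$.

For (b), the particles are independent, and by (1) their densities are at most $e^{BW}$. A given pair is thus closer than $e^{-R}$ at a given step with probability at most $2e^{BW-R}$. Also $1+|Z_i^j|\le e^{3BW}(1+|Z_i^0|)$. A union bound and Markov's inequality show that (b) fails with probability at most $1/10$ when $C_1$ is large.

The expected distance in (c) is at most $1/(2\sqrt M)\le\epsilon/40$, so (c) fails with probability at most $1/10$. The seed is therefore good with probability at least $1/2$.

**The message.** Fix a good seed. We send a message to a decoder who knows the seed but not the model, and maintain the following invariant:

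> After $j$ steps, the decoder knows the order of the particles, and knows each gap between neighbours up to a factor $e^{\pm j\delta}$.

Any distance between particles is a sum of gaps, so it is known up to the same factor. The invariant holds for $j=0$.

For step $j$, first send the runs and the maps $G$ from Lemma 3. Each run is specified by its last rank. From its estimated gaps, the decoder computes $\hat t_i\in[0,1]$ with

$$|\hat t_i-t_i|\le e^{2W\delta}-1\le4W\delta.$$

Then $G(\hat t_i)$ is within $\eta+4CW\delta/\eta\le2\eta$ of the true gate vector. By (a), the decoder finds the piece taken by every particle *exactly*. Errors in the gates therefore do not propagate.

Next send the sign of each $a_k$, and $\log|a_k|$ rounded to $\delta\mathbb Z$. Particles taking piece $k$ land in $\mathbb A_k$, in their old order or its reverse according to the sign. Since $\mathbb A_1<\dots<\mathbb A_K$, the decoder knows the new order.

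Two new neighbours that took the same piece $k$ are at distance $|Z_i^{j-1}-Z_{i'}^{j-1}|/|a_k|$. The decoder knows this up to $e^{\pm j\delta}$. At most four pairs of neighbours took different pieces. For these, send the logarithm of the gap, rounded to $\delta\mathbb Z$; by (b), that logarithm lies in $[-R,R]$. This restores the invariant.

After the last step, send the range of ranks lying in $[0,1]$. If it is nonempty, also send the position of its first particle, rounded to $\delta\mathbb Z$. The decoder now locates every particle in $[0,1]$ to within $3W\delta<\epsilon/4$. It clips these estimates to $[0,1]$ and puts mass $1/M$ at each. By (c), the resulting measure is within $\epsilon/2$ of $q$.

**The count.** Including separators between layers, the message has $O(W)$ symbols from an alphabet of size $(WB/\epsilon)^C$.

Take any finite family as in the statement. By averaging, one seed is good for at least half of its members. Those members have distinct messages, since two models with the same message are within $\epsilon$ of each other. The bound follows. ∎

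### 4.3 The lower bound

**Theorem 5.** *For every $s>0$, $D$, $W$ and $B$, and every base as in Theorem 4, there is a $C^\infty$ density $p\in\mathcal H^s$ such that*

$$\|q-p\|_1\ge c\,\big(W\log(WB)\big)^{-s}\qquad\text{for all }q\in\mathcal R_D(W,B).$$

*Proof.* Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$, $|\psi|\le1$, and $\psi=1$ on $[0.1,0.4]$. For $\sigma\in\{\pm1\}^n$, define on $[0,1]$

$$p_\sigma(x)=1+\tau\sum_{j=0}^{n-1}\sigma_j\psi(nx-j),\qquad\tau=c_0n^{-s}. \tag{2}$$

For a small constant $c_0\le1/2$, all these densities lie in $\mathcal H^s$. By the Gilbert–Varshamov bound, there is a set $\Sigma$ of at least $e^{n/8}$ sign vectors at pairwise Hamming distance at least $n/4$.

Suppose each $\sigma\in\Sigma$ has a model $q_\sigma$ with $\|q_\sigma-p_\sigma\|_1\le\tau\|\psi\|_2^2/8$. For distinct $\sigma,\sigma'\in\Sigma$, put

$$\xi(x)=\tfrac12\sum_j(\sigma_j-\sigma_j')\psi(nx-j).$$

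Then $|\xi|\le1$ and $\int\xi\,(p_\sigma-p_{\sigma'})\ge\tau\|\psi\|_2^2/2$. Integrating by parts,

$$\frac{\tau\|\psi\|_2^2}4\le\int\xi\,(q_\sigma-q_{\sigma'})\le n\|\psi'\|_\infty\operatorname{dist}(q_\sigma,q_{\sigma'}).$$

The models are therefore $cn^{-s-1}$-separated, and Theorem 4 gives $n\le CW\log(WBn)$. This is false for $n=\lceil C'W\log(WB)\rceil$ with $C'$ large. ∎

The same bound follows in the uniform norm on $[0,1]$. Pinsker's inequality gives a lower bound of $c(W\log(WB))^{-2s}$ for the Kullback–Leibler divergence.

For comparison, suppose all layers are bijections and the base is uniform. Then $q$ is a step function with $O(W)$ steps. With $n=CW$, it is constant on at least half of the $n$ cells of (2), which forces error $cW^{-s}$. For $s\le1$, a histogram attains this order. In that range, the whole worst-case benefit of folding is the replacement of $W$ by $W\log W$.

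### 4.4 Unbounded slopes

For step gates the decoder needs no gaps, and we can remove $B$.

**Theorem 6.** *For every $W$ there is a $C^\infty$ density $p\in\mathcal H^1$ at $L^1$ distance at least $c/(W\log W)$ from every model of size at most $W$ with step gates and uniform base, whatever its slopes and offsets.*

*Proof.* Use (2) and $\Sigma$, with $s=1$ and $n$ large. Put $\theta=10^{-4}$, and suppose each $\sigma\in\Sigma$ has a model $q$ with $\|q-p_\sigma\|_1\le\theta\tau$. Run $M=n^4$ particles as before, with $\eta=1/(400MW)$.

For each layer, send the runs given by the gate intervals, the gate vector on each run to accuracy $\eta$, and the signs of the slopes. Under condition (a), the decoder recovers the run and piece of each particle at each layer. It also recovers the final order $X_1<\dots<X_M$.

By (1), $\log q(X_i)$ is a sum of one number $\log(g\,|a_k|)$ for each pair (run, piece) that the particle visited. There are at most $5W$ such pairs. The vector $(\log q(X_i))_i$ thus lies in a subspace of dimension at most $5W$ that the decoder knows.

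The positivity sets of vectors in this subspace have VC dimension at most $5W$ (Dudley, 1978). There are consequently at most $(M+1)^{5W}$ of them (Sauer, 1972). Send the index of $\{i:q(X_i)>1\}$ among these sets. There are at most $(Wn)^{CW}$ messages in all.

To guess $\sigma_j$, the decoder polls the particles with ranks between $(j+0.2)M/n$ and $(j+0.3)M/n$. It guesses $+1$ if most of them have $q(X_i)>1$, and $-1$ otherwise.

On $[0,1]$, the distribution function of $q$ differs from the identity by at most $\theta\tau+\tau/n\le0.05/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.9$ the empirical distribution function is within a further $0.04/n$. In that event, the voters for $\sigma_j$ lie in $[(j+0.1)/n,(j+0.4)/n]$, where $p_\sigma=1+\tau\sigma_j$. A voter can then be wrong only if it lies in

$$E=\{x\in[0,1]:|q(x)-p_\sigma(x)|\ge\tau\}.$$

We have $|E|\le\theta$, and hence $q(E)\le3\theta$. With probability at least $0.9$, at most $30\theta M$ particles lie in $E$. Each wrong guess requires at least $M/(25n)$ wrong voters. So there are at most $750\theta n<n/8$ wrong guesses, and the guess identifies $\sigma$ within $\Sigma$.

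All these events hold together with probability at least $1/2$. Averaging over the seed gives $e^{n/8}\le2(Wn)^{CW}$, which is false for $n=\lceil C'W\log W\rceil$ with $C'$ large. ∎

## 5 Two examples

Both examples use the uniform fold $F$, with $F(0)=0$, slopes $3,-3,3$, and breakpoints $1/3$ and $2/3$.

### 5.1 Quadratic entropy in total variation

Theorem 4 fails in total variation. Covering the model class in the metric of the approximation problem therefore cannot prove Theorem 5.

**Proposition 7.** *For large $N$, the class $\mathcal R_1(CN,2)$ contains at least $2^{N(N-3)/2}$ densities at pairwise $L^1$ distance at least $1/36$.*

*Proof.* Choose $\lambda_0,\dots,\lambda_{N-1}\in2^{-N}\mathbb Z\cap[1/2,1)$. Let $h$ fix every point $j/N$, with slope $\lambda_j$ on the first half of $[j/N,(j+1)/N]$ and slope $2-\lambda_j$ on the second half. It is a composition of $O(N)$ two-piece layers with slopes in $[1/3,3]$.

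Follow $h$ by $N$ copies of $F$ with uniform gates, and then by $z\mapsto2z$. On $[0,1]$ the resulting density is

$$q_\lambda=h'\cdot\big(1+\operatorname{sign}\cos(\pi3^Nh)\big).$$

Suppose $\lambda_j\ne\lambda_j'$, and let $u,v$ be the two cosines on the first half of block $j$. Their frequencies, and the difference of their frequencies, are at least $\pi(3/2)^N$. The averages of $uv$ and $u^2v^2$ are thus $o(1)$ and $1/4+o(1)$.

The negative part of $uv$ is at least $(u^2v^2-uv)/2$ and at most $1$. So $uv<0$ on at least one ninth of the half-block, and there $|q_\lambda-q_{\lambda'}|\ge1$. Each differing coordinate therefore contributes at least $1/(18N)$.

A greedy choice gives at least $(2^{N-1})^{N/2}/2^N$ vectors $\lambda$ that pairwise differ in at least $N/2$ coordinates. ∎

### 5.2 Deep gates

The restriction to shallow gates is also necessary.

**Proposition 8.** *If logits may be rectified networks of any depth, every $p\in\mathcal H^1$ is approximated with $L^1$ error $O(W^{-2})$ by a model with $O(W)$ parameters.*

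*Proof.* Use $L=\lceil2\log_3W\rceil$ copies of $F$, with $\mu_0=p$. By induction, $\log\mu_l$ and the ideal logits of layer $l$ are $3^{-l}$-Lipschitz on $[0,1]$. In particular, $\|\mu_L-r\|_1=O(W^{-2})$.

By Yarotsky (2018, Theorem 2), a rectified network with $O(w)$ weights approximates any 1-Lipschitz function on $[0,1]$ uniformly to within $O(w^{-2})$. Take $w=\lceil2^{-l/2}W\rceil$ at layer $l$. The total number of weights is $O(W)$, and gate $l$ has error $O((2/3)^lW^{-2})$. Sum these errors as in Lemma 1. ∎

## 6 Conclusion

For one-dimensional RAD models with shallow gates, a uniform base, and slopes, inverse slopes and offsets bounded by $\exp(\mathrm{poly}(W))$, the optimal total variation error on $\mathcal H^s$ has order $(W\log W)^{-s}$, provided the gate order is large enough when $s>1$. For Lipschitz targets, parameters spent on additional folds gain one logarithm over a histogram, while parameters spent on depth inside the gates can square the rate.

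We have not determined whether the bound on slopes can be removed for smooth gates. Nor have we shown that the logarithmic gain survives in the uniform norm or under the continuity conditions of Dinh et al. The compression argument uses the order of the line, and does not cover coupling layers in higher dimension.

## References

- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. *NeurIPS*, 2018.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.
- L. Dinh, J. Sohl-Dickstein, H. Larochelle and R. Pascanu. A RAD approach to deep mixture models. arXiv:1903.07714, 2019.
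- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155, 2020.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.
- Z. Kong and K. Chaudhuri. The expressive power of a class of normalizing flow models. arXiv:2006.00392, 2020.
- D. Nielsen, P. Jaini, E. Hoogeboom, O. Winther and M. Welling. SurVAE flows: surjections to bridge the gap between VAEs and flows. *NeurIPS*, 2020.
- G. Petrova and P. Wojtaszczyk. Limitations on approximation by deep and shallow neural networks. arXiv:2212.02223, 2022.
- N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.
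- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018. arXiv:1802.03620.
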